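# Holding the Last Sample: Adversarial Reinforcement Learning with Stochastic Action Sets and Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic MDPs with unknown transitions, adversarial losses and bandit feedback, where the admissible actions of all states are redrawn before each episode from an unknown joint distribution. Earlier results need fixed losses, need known transitions, or pay for the number of availability patterns, which can be exponential. We give a polynomial-time algorithm with regret $\tilde O(H^{7/4}\sqrt{SAK})$, with high probability against an adaptive adversary. This is optimal in the numbers of states $S$, actions $A$ and episodes $K$, up to logarithms.

The result is a special case of a theorem on MDPs with hidden, random, directed feedback graphs. There the regret against any fixed policy is $\tilde O(H^{7/4}\sqrt{\alpha K})$, where $\alpha$ is the expected independence number, with no dependence on the number of states. A lower bound shows that this is tight up to $H^{1/4}$ and logarithms. For i.i.d. initial states, it closes the gap between the acyclic subgraph number and the independence number left by Dann et al. (2020).

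## 1 Introduction

In many sequential decision problems the available actions change from one episode to the next. Roads close, machines fail and products sell out, often in a correlated way. The usual model draws the available actions from a fixed unknown distribution and lets an adversary choose the losses (Kanade et al., 2009). The learner competes with the best rule for acting under each availability pattern.

For a single state this is the sleeping bandit problem, whose optimal rate is known (Schneider and Zimmert, 2023). For MDPs with unknown transitions, optimal rates are known if the losses are fixed (Drago et al., 2025; Chen and Zhang, 2026) or if all actions are always available (Li and Tsuchiya, 2026; Zhang, 2026). When both the losses and the patterns vary, we know of no efficient algorithm with $\mathrm{poly}(S,A,H)\sqrt K$ regret.

There are two obstacles. First, the probability of observing a state-action pair depends on both the unknown transitions and the unknown availability distribution, so importance weights are unavailable. Second, the return that follows a pair depends on which actions are available later. A return observed under one pattern is therefore a biased estimate under another.

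Single transitions do carry over between patterns. This makes the problem an instance of *reinforcement learning with feedback graphs* (Dann et al., 2020), where playing one pair also reveals a transition of each of its out-neighbours. That problem has its own open question, even for fixed losses. The known upper bound scales with the size of a maximum acyclic subgraph, and has an additive term that grows with the number of successor states. The known lower bound scales with the independence number. On directed graphs the first quantity can be the number of vertices while the second is $1$.

We address both problems with one algorithm. It stores the latest Bellman target seen at each pair, lets it decay slowly, and runs exponential weights on the stored values. It estimates no probabilities. Our results are as follows.

- **Feedback graphs (Theorem 1).** The regret against any fixed policy is $\tilde O(H^{7/4}\sqrt{\alpha K})$. Losses are adversarial, and the graphs may be directed, random and never revealed.
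- **Stochastic action sets (Theorem 2).** The regret is $\tilde O(H^{7/4}\sqrt{SAK})$ for every availability distribution, in polynomial time.
- **Lower bound (Theorem 3).** With feedback graphs, regret $\Omega(H^{3/2}\sqrt{\alpha K\log A})$ is unavoidable.

The same estimator also gives $O(m\sqrt{dK\log d})$ regret for combinatorial semi-bandits with stochastic decision sets, using one optimization call per round (Theorem 4).

We do not determine the exact power of $H$. The gap is $H^{1/4}$ for feedback graphs and $H^{3/4}$ for stochastic action sets.

**Table 1.** Regret up to logarithms. $S$ and $\alpha$ are summed over layers, and $N\le 2^{SA}$ is the number of availability patterns. In the row of Dann et al., the MDP is time-homogeneous, $\mathrm{mas}$ is the maximum acyclic subgraph size and $\hat S$ bounds the number of successors.

| Setting | Algorithm | Regret | Losses |
|---|---|---|---|
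| MDP, stochastic action sets | Chen and Zhang (2026) | $H\sqrt{SAK}$ | fixed |
| | Li and Tsuchiya (2026), one copy per pattern | $H\sqrt{NSAK}$ | adversarial |
| | **Theorem 2** | $H^{7/4}\sqrt{SAK}$ | adversarial |
| MDP, feedback graph | Dann et al. (2020) | $H\sqrt{\mathrm{mas}\cdot K}+H^2\hat S\,\mathrm{mas}$ | fixed |
| | **Theorem 1** | $H^{7/4}\sqrt{\alpha K}$ | adversarial |
| Semi-bandit, stochastic sets | Neu and Valko (2014) | $\mathrm{poly}(d)K^{2/3}$ | adversarial |
| | van Erven et al. (2025) | $(md)^{3/2}\sqrt K$ | adversarial |
| | **Theorem 4** | $m\sqrt{dK}$ | adversarial |

### 1.1 Related work

**Bandits with stochastic action sets.** Saha et al. (2020) asked for an efficient sleeping bandit algorithm with $\mathrm{poly}(A)\sqrt K$ regret. Liu et al. (2023) gave one for linear contextual bandits by reusing past contexts, and Schneider and Zimmert (2023) obtained $\tilde O(\sqrt{AK})$. Van Erven et al. (2025) need only a linear optimization oracle and full-bandit feedback. All of these methods require the learner to know the feature vector of each decision. In an MDP that vector is an occupancy measure, which depends on the unknown transitions.

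**Adversarial MDPs.** The $\tilde O(HS\sqrt{AK})$ bound of Jin et al. (2020) was recently improved to the optimal $\tilde O(H\sqrt{SAK})$ by Li and Tsuchiya (2026) and Zhang (2026). Kulkarni et al. (2026) and Levy et al. (2026) obtain $\sqrt{SAK}$ with factors $H^{5/2}$ and $H^{3/2}$, respectively. We claim no improvement for ordinary tabular MDPs.

The last two papers and Liu et al. (2026) also give $\sqrt K$ regret for linear MDPs. This covers availability drawn independently at each step, with a larger power of $SA$. It does not cover a pattern that persists through the episode, because the rank of the transition kernel then grows with $N$.

**Feedback graphs.** For bandits, the role of the independence number is due to Mannor and Shamir (2011) and Alon et al. (2017). Hidden graphs do not help if they are adversarial (Cohen et al., 2016). Esposito et al. (2022) study random graphs with independent edges. With adversarial contexts the independence number does not suffice even for $H=1$ (Wen et al., 2024), so some assumption like our i.i.d. initial states is needed.

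**Estimators without importance weights.** Repeating the last observed loss is the "counting asleep times" idea of Neu and Valko (2014). They use it for availability probabilities, which stay constant over time. It is closely related to geometric resampling (Neu and Bartók, 2016). Schneider and Zimmert (2023) exploit the slow movement of exponential weights through snapshots and rejection sampling.

Our decay plays the role of implicit exploration (Kocák et al., 2014; Neu, 2015). Our policy update is KL-regularized value iteration (Azar et al., 2012; Vieillard et al., 2020). What we add is a potential argument that controls held Bellman targets when the observation probabilities move with the policy.

### 1.2 Computational complexity

With an explicit feedback graph, an episode takes time linear in the number of state-action pairs. With stochastic action sets, the algorithm formally keeps one table for each pattern. It only needs the table of the current pattern, which it rebuilds from the stored trajectories. Episode $t$ then takes $O(tSA)$ arithmetic operations.

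## 2 Preliminaries

The states form finite disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ and $\mathcal S_{H+1}=\{\bot\}$. Each state has between $1$ and $A$ actions, where $A\ge2$. Let $\mathcal Z_h$ be the state-action pairs of layer $h$, and let $\mathcal Z=\bigcup_h\mathcal Z_h$. For each $h$, let $\mathcal G_h$ be a distribution over directed graphs on $\mathcal Z_h$ that contain all self-loops. The initial distribution $\mu$, the kernel $P$ and the distributions $\mathcal G_h$ are unknown.

For $t=1,\dots,K$:

1. Based on the earlier episodes, the adversary chooses $\ell_t:\mathcal Z\to[0,1]$ and the learner chooses a Markov policy $\pi_t$.
2. Starting from $s_1\sim\mu$, the learner follows $\pi_t$ and visits $z_h=(s_h,a_h)$ for $h=1,\dots,H$, where $s_{h+1}\sim P(\cdot|z_h)$.
3. For each $h$, a graph $G_{t,h}\sim\mathcal G_h$ is drawn independently of the earlier episodes, $\ell_t$ and $z_h$. For each out-neighbour $z$ of $z_h$, the learner receives a sample $(c_t(z),s'_t(z))\in[0,1]\times\mathcal S_{h+1}$.

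Given the earlier episodes, $\ell_t$, $z_h$ and $G_{t,h}$, the sample $c_t(z)$ has mean $\ell_t(z)$ and $s'_t(z)$ has law $P(\cdot|z)$. Samples may be correlated with each other and with the rest of the trajectory. The learner sees nothing else about the graph.

Let $q^\pi(z)$ be the probability that policy $\pi$ visits $z$, and write $q_t=q^{\pi_t}$. The regret against $\pi$ is
$$\mathrm{Reg}(\pi)=\sum_{t=1}^K\langle q_t-q^\pi,\ell_t\rangle .$$

The independence number of a directed graph is the size of the largest vertex set with no edge between distinct members. Let $\alpha_h$ be its expectation under $\mathcal G_h$. The learner is given a number $\alpha\ge\sum_h\alpha_h$, so $\alpha\ge H$.

For example, in lost-sales inventory control, the sales at one stock level determine the sales at all lower levels. This gives $\alpha_h=1$, although the graph has an acyclic subgraph with one vertex per level.

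For a class $\Pi$ of comparators, define
$$C(\Pi)=\frac1H\sum_z\sup_{\pi\in\Pi}q^\pi(z).$$
This is a layer average of the coverability coefficient of Xie et al. (2023). It equals $1$ for a single policy. It is at most $|\mathcal Z|$, and at most $A^H$ by comparison with the uniform policy.

**Notation.** $\mathbb E_t$ conditions on the earlier episodes and on $\ell_t$. $I_t(z)$ indicates that $z$ is observed in episode $t$. For $z',z\in\mathcal Z_h$, let $p(z',z)$ be the probability of the edge $z'\to z$. Then
$$o_t(z):=\mathbb E_t[I_t(z)]=\sum_{z'\in\mathcal Z_h}q_t(z')\,p(z',z).$$
For a function $v$ on states, $Pv(z)=\mathbb E_{s'\sim P(\cdot|z)}v(s')$. Inside inner products we treat $v$ as the function $(s,a)\mapsto v(s)$.

## 3 Exponential Weights on Held Samples

> **Algorithm 1**
>
> **Input:** $\alpha$, $C\ge1$, $\delta\in(0,1)$.
>
> **Definitions:**
> $$L=\log(6K),\qquad \Lambda=\sqrt{HL}\,\log A+\log\frac{2C}{\delta},$$
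> $$\gamma=\min\Big\{\frac1{15},\sqrt{\frac{H\Lambda}{18\alpha LK}}\Big\},\qquad \eta=\frac{\gamma}{2H^{3/2}\sqrt L}.$$
>
> Let $Q_1\equiv0$ and let $\pi_1$ be uniform. For $t=1,\dots,K$:
>
> 1. Set $v_t(s)=-\frac1\eta\log\sum_a\pi_t(a|s)e^{-\eta Q_t(s,a)}$ and $v_t(\bot)=0$.
> 2. Play $\pi_t$. For each observed $z$, set $y_t(z)=c_t(z)+v_t(s'_t(z))$.
> 3. Set $Q_{t+1}(z)=(1-3\gamma)\,y_t(z)$ if $z$ was observed, and $Q_{t+1}(z)=(1-3\gamma)\,Q_t(z)$ otherwise.
> 4. Set $\pi_{t+1}(a|s)=\pi_t(a|s)\,e^{-\eta(Q_t(s,a)-v_t(s))}$.

### 3.1 The execution of Algorithm 1

Step 3 is Q-learning with step size one, followed by a small decay. Step 4 runs exponential weights at every state in every episode, whether or not the state was visited.

The value $v_t(s)$ lies between the smallest and largest entry of $Q_t(s,\cdot)$. By induction on $t$, the quantities $Q_t$, $v_t$ and $y_t$ lie in $[0,H-h+1]$ on layer $h$.

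**Definition 1.** For each pair $z$, suppressing the argument, let
$$\bar Q_t=\ell_t+Pv_t,\qquad \tilde o_t=o_t+\gamma,\qquad \Psi_t=\frac{Q_t}{\tilde o_t},\qquad \xi_t=\frac{I_t\,(y_t-Q_t)}{\tilde o_t}.$$

These quantities appear only in the analysis. Since $v_t$ is fixed before episode $t$, we have $\mathbb E_t[I_ty_t]=o_t\bar Q_t$.

### 3.2 The bias of a held sample

A sample is taken with probability $o_t$ and is then used for about $1/o_t$ episodes. The holding time therefore acts as an importance weight. The difficulty is that $o_t$ changes while the sample is held, partly because of the sample itself.

The potential $\Psi_t$ measures how much loss the current sample has yet to contribute. Step 3 gives the identity
$$\Psi_t+\xi_t=\frac{\tilde o_{t+1}}{(1-3\gamma)\,\tilde o_t}\,\Psi_{t+1},\tag{1}$$
and the sampling assumption gives
$$\mathbb E_t[\xi_t]=\Big(1-\frac{\gamma}{\tilde o_t}\Big)(\bar Q_t-Q_t).\tag{2}$$
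If the fraction in (1) is close to $1$, the sum of the $\xi_t$ nearly telescopes. By (2), this controls the sum of the errors $\bar Q_t-Q_t$, although each error may be of order $H$.

### 3.3 The decay

Held values are bounded, so the policy moves slowly on every sample path. Lemma 4 shows that $|\tilde o_{t+1}-\tilde o_t|\le\gamma\tilde o_t$ always holds.

The decay rate $3\gamma$ exceeds this drift. As a result, the cumulative estimate is optimistic at every pair, up to a small deviation term (Lemma 6). The learner pays about $\gamma H\sum_zq_t(z)/\tilde o_t(z)$ per episode for the decay, and the sum is at most $3\alpha L$ (Lemmas 3 and 7). None of these steps takes a union bound over states or value functions.

### 3.4 Overall regret analysis

**Theorem 1.** *Let $\Pi$ be a fixed policy class with $C(\Pi)\le C$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
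$$\sup_{\pi\in\Pi}\mathrm{Reg}(\pi)\le20\sqrt{H^3\alpha KL\Lambda}.$$

Three cases are worth stating.

- For an oblivious adversary, the best policy is fixed in advance, so $C=1$ suffices. The regret is $\tilde O(H^{7/4}\sqrt{\alpha K})$, with logarithms of $K$, $A$ and $1/\delta$ only.
- For an adaptive adversary and the best policy in hindsight, $C=|\mathcal Z|$ gives the same rate with a logarithmic dependence on $|\mathcal Z|$. The choice $C=A^H$ gives $\tilde O(H^2\sqrt{\alpha K})$ with none.
- For a time-homogeneous MDP whose graph has independence number $\alpha_0$, take $\alpha=H\alpha_0$. The regret is $\tilde O(H^{9/4}\sqrt{\alpha_0K})$.

*Proof sketch.* For every policy $\pi$, telescoping along a trajectory gives $\langle q^\pi,\bar Q_t-v_t\rangle=\langle q^\pi,\ell_t\rangle-\mathbb E_{s\sim\mu}v_t(s)$. Hence
$$\mathrm{Reg}(\pi)=\underbrace{\sum_t\langle q_t-q^\pi,Q_t-v_t\rangle}_{\textbf{EW-Reg}}+\underbrace{\sum_t\langle q^\pi,Q_t-\bar Q_t\rangle}_{\textbf{Bias-1}}+\underbrace{\sum_t\langle q_t,\bar Q_t-Q_t\rangle}_{\textbf{Bias-2}}.\tag{3}$$
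With $\Gamma=3\alpha L$, the terms satisfy:

- **EW-Reg** $\le H\log A/\eta+\eta H^3K/8$ (Lemma 5).
- **Bias-1** $\le (H^2/\gamma)\log(2C/\delta)$ (Lemma 6).
- **Bias-2** $\le H\Gamma+11\gamma H\Gamma K+(H^2/\gamma)\log(2/\delta)$ (Lemma 7).

Appendix B contains the full proof. ∎

### 3.5 Handling stochastic action sets

Consider a layered MDP with $S$ states in total and $A$ actions. After the adversary chooses $\ell_t$, a pattern $x_t$ is drawn independently from an unknown distribution $D$ and shown to the learner. A pattern $x$ assigns a nonempty set $\mathcal A_x(s)$ of admissible actions to every state. The sets of different states may be correlated in any way.

The learner observes only its own trajectory and the losses on it. Policies may depend on the pattern, and $q^\pi$ includes the expectation over $x\sim D$.

**Theorem 2.** *There is an algorithm that uses $O(tSA)$ operations in episode $t$ and has the following guarantee. Against any adaptive adversary, with probability at least $1-\delta$,*
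$$\max_\pi\mathrm{Reg}(\pi)\le20\sqrt{H^3SAKL\Big(\sqrt{HL}\log A+\log\frac{2SA}{\delta}\Big)}=\tilde O\big(H^{7/4}\sqrt{SAK}\big).$$

*Proof.* Form the MDP with states $(x,s)$ and actions $\mathcal A_x(s)$, in which $x$ is drawn with the initial state and never changes. Join $(x,s,a)$ and $(x',s,a)$ for all $x,x'$ under which $a$ is admissible at $s$.

Suppose the learner plays $(x_t,s_h,a_h)$, sees loss $c$ and moves to $s_{h+1}$. Then $(c,(x',s_{h+1}))$ is a valid sample for every neighbour $(x',s_h,a_h)$. The graph is a union of at most $SA$ cliques, so we may take $\alpha=SA$. Since $q^\pi(x,s,a)\le D(x)$, we may also take $C=SA$. Theorem 1 gives the bound.

The updates at pattern $x$ involve only the tables at $x$ and the observed trajectories. So $\pi_t(\cdot|x_t,\cdot)$ can be computed by rerunning $t-1$ updates on tables of size $SA$. ∎

Even with all actions available, the minimax regret is $\Omega(H\sqrt{SAK})$ (Domingues et al., 2021). The dependence on $S$, $A$ and $K$ is therefore optimal up to logarithms.

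The same bound holds if each state $s$ instead draws an independent set $B\sim D_s$ when the learner arrives. In that case, use states $(s,B)$ and one clique for each $(s,a)$.

## 4 A Lower Bound

With feedback graphs, the horizon costs more than in tabular MDPs, because exponentially many states are compatible with a small $\alpha$.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $H,A\ge2$ and $M$ be integers with $\max\{H,16\}\le M\le A^{\lfloor H/2\rfloor/2}$, and let $K\ge MH\log A$. For every algorithm there is an instance with $\sum_h\alpha_h=\alpha:=M+H-1$ on which*
$$\max_\pi\mathbb E\,\mathrm{Reg}(\pi)\ge c\sqrt{H^3\alpha K\log A}.$$
*The instance has a fixed initial state, fixed known losses and known undirected graphs.*

For oblivious adversaries, Theorem 1 matches this up to $H^{1/4}$ and logarithms. The proof is in Appendix C. It embeds the disjoint-clique bandit problem of Chen, He and Zhang (2024) in a tree.

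## 5 Combinatorial Semi-Bandits

We next consider the model of Neu and Valko (2014). In round $t$, the adversary chooses $\ell_t\in[0,1]^d$. A nonempty set $\mathcal A_t\subseteq\{a\in\{0,1\}^d:\|a\|_1\le m\}$, with $m\le d$, is then drawn i.i.d. from an unknown distribution. The learner picks $a_t\in\mathcal A_t$ and sees $\ell_t(i)$ whenever $a_t(i)=1$.

> **Algorithm 2**
>
> Let $f_1=0$ and $\eta=\sqrt{(1+\log d)/(2dK)}$. For $t=1,\dots,K$:
>
> 1. Draw $R_t\in\mathbb R^d$ with i.i.d. standard exponential entries.
> 2. Play $a_t=\arg\min_{a\in\mathcal A_t}\langle a,\ \eta\sum_{\tau<t}f_\tau-R_t\rangle$.
> 3. Set $f_{t+1}(i)=e^{-\eta m}\ell_t(i)$ if $a_t(i)=1$, and $f_{t+1}(i)=e^{-\eta m}f_t(i)$ otherwise.

**Theorem 4.** *For every policy $\pi$ with $\pi(\mathcal A)\in\mathcal A$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t=1}^K\langle a_t-\pi(\mathcal A_t),\ell_t\rangle\le3m\sqrt{dK(1+\log d)}+d.$$

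This is the rate that Neu and Bartók (2016) obtain for a fixed decision set. The proof is in Appendix D.

## 6 Conclusions

Up to horizon factors and logarithms, stochastic action sets add nothing to the regret of adversarial reinforcement learning. More generally, with i.i.d. initial states, the worst-case regret is governed by the independence number of the feedback graph and does not grow with the number of states. The optimal power of $H$ remains open. Replacing $H^{3/2}$ by $H$ in the drift bound of Lemma 4 would match Theorem 3.

## Appendix A: Auxiliary Lemmas

**Lemma 1 (Hoeffding–Azuma).** *Let $W$ be a sum of $n$ martingale differences, each conditionally confined to an interval of length $b$. Then for all real $\theta$ and all $u>0$,*
$$\mathbb Ee^{\theta W}\le e^{\theta^2nb^2/8},\qquad \Pr(|W|\ge u)\le2e^{-2u^2/(nb^2)}.$$

**Lemma 2 (Motzkin and Straus, 1965).** *In an undirected graph with independence number $k$, every nonnegative vector $w$ satisfies*
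$$\sum_{z,z'}w(z)w(z')\,\mathbb 1\{z=z'\text{ or }z\sim z'\}\ge\frac1k\Big(\sum_zw(z)\Big)^2.$$

The next lemma is a form of the graph lemma of Alon et al. (2017). It allows random graphs and does not involve the number of vertices.

**Lemma 3.** *Let $q$ be a distribution on $\mathcal Z_h$ and let $o(z)=\sum_{z'}q(z')p(z',z)$. Then*
$$\sum_z\frac{q(z)}{o(z)+\gamma}\le1+2\alpha_h\log(1+1/\gamma).$$

*Proof.* Let $U_u=\{z:o(z)\le u\}$. In any realized graph, $\mathbb 1\{z'\to z\}+\mathbb 1\{z\to z'\}$ is at least the indicator in Lemma 2. Apply that lemma to $q$ restricted to $U_u$, take expectations over the graph, and use Jensen's inequality for $k\mapsto1/k$. This gives
$$u\,q(U_u)\ge\sum_{z,z'\in U_u}q(z)q(z')p(z',z)\ge\frac{q(U_u)^2}{2\alpha_h}.$$
Hence $q(U_u)\le2\alpha_hu$. Since $\frac1{o+\gamma}=\frac1{1+\gamma}+\int_o^1\frac{du}{(u+\gamma)^2}$, the sum in the lemma is at most
$$1+\int_0^1\frac{2\alpha_hu}{(u+\gamma)^2}\,du\le1+2\alpha_h\log(1+1/\gamma).\qquad∎$$

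## Appendix B: Regret Analysis

We first dispose of two trivial cases. The regret is at most $HK$, and $L,\Lambda\ge1$. So Theorem 1 is immediate if $\alpha L>K$. It is also immediate if $\sqrt{H\Lambda/(18\alpha LK)}>1/15$, because then $K\le12.5H\Lambda$.

In the remaining case $1/\gamma\le\sqrt{18}\,K$. We may therefore assume
$$\gamma=\sqrt{\frac{H\Lambda}{18\alpha LK}}\le\frac1{15},\qquad \alpha L\le K,\qquad \log(1+1/\gamma)\le L.$$
Let $\Gamma=3\alpha L\ge H$. Summing Lemma 3 over the layers gives, for all $t\le K+1$,
$$\sum_{z\in\mathcal Z}\frac{q_t(z)}{\tilde o_t(z)}\le\Gamma.\tag{4}$$
Jensen's inequality and Lemma 1 with $n=1$ give
$$0\le\sum_a\pi_t(a|s)Q_t(s,a)-v_t(s)\le\frac{\eta H^2}8.\tag{5}$$

### B.1 Stability of the occupancy measure

**Lemma 4.** *On every sample path, for all $t$, $h$ and $w:\mathcal Z_h\to[0,1]$,*
$$\sum_{z\in\mathcal Z_h}|q_{t+1}(z)-q_t(z)|\,w(z)\le\gamma\sum_{z\in\mathcal Z_h}q_t(z)w(z)+\gamma^2.$$
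*In particular, $|\tilde o_{t+1}(z)-\tilde o_t(z)|\le\gamma\,\tilde o_t(z)$ for every $z$.*

*Proof.* Fix $\pi_t$ and $Q_t$. Expectations in this proof are over a fresh trajectory $z_1,\dots,z_h$ of $\pi_t$. Let $\rho=\prod_{j\le h}\pi_{t+1}(a_j|s_j)/\pi_t(a_j|s_j)$. Then $\mathbb E\rho=1$ and $q_{t+1}(z)=\mathbb E[\rho\,\mathbb 1\{z_h=z\}]$. So the left side is at most $\mathbb E[|\rho-1|\,w(z_h)]$.

By step 4, $\rho=e^{-\eta(W+\Delta)}$, where
$$W=\sum_{j\le h}\Big(Q_t(z_j)-\sum_a\pi_t(a|s_j)Q_t(s_j,a)\Big)$$
and $0\le\Delta\le\eta H^3/8$ by (5). The sum $W$ consists of at most $H$ martingale differences, each in an interval of length $H$.

Put $\sigma=\eta H^{3/2}=\gamma/(2\sqrt L)\le\gamma/2$, and let $\mathcal B=\{\eta|W|>\gamma/2\}$. Lemma 1 gives
$$\Pr(\mathcal B)\le2e^{-\gamma^2/(2\sigma^2)}=2e^{-2L}\le2\gamma^2,$$
$$\mathbb E(\rho-1)^2\le\mathbb Ee^{-2\eta W}-1\le e^{\sigma^2/2}-1\le\sigma^2.$$
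By Cauchy–Schwarz, $\mathbb E[|\rho-1|\mathbb 1_{\mathcal B}]\le\sqrt2\,\sigma\gamma\le\gamma^2$. Outside $\mathcal B$ we have $|\log\rho|\le\gamma/2+\sigma^2/8\le0.6\gamma$, and hence $|\rho-1|\le\gamma$. This proves the first claim.

For the second claim, take $w=p(\cdot,z)$. ∎

For $\gamma\le1/15$ we have $1+2\gamma\le\frac{1-\gamma}{1-3\gamma}$ and $\frac{1+\gamma}{1-3\gamma}\le1+5\gamma$. Combining Lemma 4 with (1) therefore gives, at every pair,
$$(1+2\gamma)\Psi_{t+1}-\Psi_t\ \le\ \xi_t\ \le\ (1+5\gamma)\Psi_{t+1}-\Psi_t.\tag{6}$$

### B.2 Bounding the EW-Reg term

**Lemma 5.** *For every $\pi$,* **EW-Reg** $\le H\log A/\eta+\eta H^3K/8$.

*Proof.* By step 4,
$$\sum_t\big(v_t(s)-Q_t(s,a)\big)=\frac1\eta\log\frac{\pi_{K+1}(a|s)}{\pi_1(a|s)}\le\frac{\log A}\eta.$$
The measure $q^\pi$ has total mass $H$, so it contributes at most $H\log A/\eta$. By (5), $\langle q_t,Q_t-v_t\rangle\le\eta H^3/8$ for each $t$. ∎

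### B.3 Bounding the Bias-1 term

**Lemma 6.** *With probability at least $1-\delta/2$, simultaneously for all $\pi\in\Pi$,* **Bias-1** $\le(H^2/\gamma)\log(2C/\delta)$.

*Proof.* Fix $z$ and put $\lambda=\gamma/H$, so that $|\lambda\xi_t|\le1$. Since $(y_t-Q_t)^2\le H(y_t+Q_t)$,
$$\lambda\,\mathbb E_t[\xi_t^2]\le\frac{\gamma(\bar Q_t+Q_t)}{\tilde o_t}.$$
Adding (2) gives $\mathbb E_t[\xi_t]+\lambda\mathbb E_t[\xi_t^2]\le\bar Q_t-Q_t+2\gamma\Psi_t$. Using $e^u\le1+u+u^2$ for $u\le1$, we get
$$\mathbb E_t\,e^{\lambda\xi_t}\le\exp\big(\lambda(\bar Q_t-Q_t+2\gamma\Psi_t)\big).$$
Let $E(z)=\sum_t(Q_t(z)-\bar Q_t(z))$. Iterating over $t$ yields
$$\mathbb E\exp\Big(\lambda E(z)+\lambda\sum_t(\xi_t-2\gamma\Psi_t)\Big)\le1.$$
Since $\Psi_1=0$ and $\Psi_{K+1}\ge0$, the left inequality in (6) gives $\sum_t(\xi_t-2\gamma\Psi_t)\ge0$. Therefore $\mathbb Ee^{\lambda E(z)}\le1$.

For each $\pi\in\Pi$, the measure $q^\pi/H$ is a probability distribution. By Jensen's inequality,
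$$\exp\Big(\frac\lambda H\langle q^\pi,E\rangle\Big)\le\frac1H\sum_z\sup_{\pi'\in\Pi}q^{\pi'}(z)\,e^{\lambda E(z)}.$$
The right side does not depend on $\pi$ and has expectation at most $C$. Markov's inequality completes the proof. ∎

### B.4 Bounding the Bias-2 term

**Lemma 7.** *With probability at least $1-\delta/2$,* **Bias-2** $\le H\Gamma+11\gamma H\Gamma K+(H^2/\gamma)\log(2/\delta)$.

*Proof.* Let $X_t=\langle q_t,\xi_t\rangle$ and $\Phi_t=\langle q_t,\Psi_t\rangle$. By (4), $0\le\Phi_t\le H\Gamma$.

*Pathwise bound.* Apply Lemma 4 on each layer with $w=\gamma\Psi_{t+1}/H\in[0,1]$, and sum over the layers. This gives
$$(1-\gamma)\langle q_t,\Psi_{t+1}\rangle\le\Phi_{t+1}+\gamma H^2.$$
We have $\frac{1+5\gamma}{1-\gamma}\le1+7\gamma\le2$ and $H\le\Gamma$. So the right inequality in (6) gives
$$X_t\le(1+7\gamma)(\Phi_{t+1}+\gamma H^2)-\Phi_t\le\Phi_{t+1}-\Phi_t+9\gamma H\Gamma.$$
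Summing over $t$,
$$\sum_tX_t\le H\Gamma+9\gamma H\Gamma K.\tag{7}$$

*Conditional mean.* By (2) and (4),
$$\langle q_t,\bar Q_t-Q_t\rangle\le\mathbb E_t[X_t]+\gamma H\Gamma.\tag{8}$$

*Concentration.* The measure $q_t$ has mass $H$, so $|X_t|\le H^2/\gamma$. By Cauchy–Schwarz and (4),
$$\mathbb E_t[X_t^2]\le H\sum_zq_t(z)\,\mathbb E_t[\xi_t(z)^2]\le H^3\Gamma.$$
With $\lambda'=\gamma/H^2$, it follows that $\mathbb E_te^{-\lambda'X_t}\le\exp\big(-\lambda'(\mathbb E_t[X_t]-\gamma H\Gamma)\big)$. Iterating and applying Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_t\mathbb E_t[X_t]\le\sum_tX_t+\gamma H\Gamma K+\frac{H^2}\gamma\log\frac2\delta.\tag{9}$$
The lemma follows from (7), (8) and (9). ∎

### B.5 Finishing up

The choice of $\eta$ gives
$$\frac{H\log A}{\eta}=\frac{2H^2}{\gamma}\sqrt{HL}\log A,\qquad \frac{\eta H^3}{8}\le\gamma H\Gamma.$$
By (3) and Lemmas 5–7, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
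$$\mathrm{Reg}(\pi)\le\frac{2H^2\Lambda}\gamma+36\gamma H\alpha LK+3H\alpha L.$$
Each of the first two terms equals $2\sqrt{18}\sqrt{H^3\alpha KL\Lambda}$. The third is at most $3\sqrt{H^3\alpha KL\Lambda}$, because $\alpha L\le K$. Since $4\sqrt{18}+3<20$, Theorem 1 follows. ∎

## Appendix C: Proof of Theorem 3

**Instances.** Let $k=\lfloor H/2\rfloor$ and $n=\lfloor A^{k/2}\rfloor$, so that $n\ge M\ge16$. The first $k$ layers form a deterministic $A$-ary tree with zero loss. The pairs of layer $k$ are the $A^k$ words of length $k$.

Each later layer has a good state with loss $0$ and a bad state with loss $1$. These states have one action, which preserves their type.

Split the words into $M$ groups of size at least $n$. The graph of layer $k$ is the union of the cliques on these groups, and the samples of different words are independent. All other layers have complete graphs. Thus $\sum_h\alpha_h=M+H-1\le2M$.

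In instance $0$, every word leads to the bad state with probability $1/2$. Instance $j$ differs only at word $j$, where this probability is $1/2-\varepsilon$, with
$$\varepsilon^2=\frac{M\log(1+n/16)}{32K}.$$
For $n\ge16$ we have $\frac14\log n\le\log(1+n/16)\le\log n$. Also, $\frac H8\log A\le\log n\le H\log A$. Hence
$$\frac1{32}\sqrt{\frac{MH\log A}{K}}\le\varepsilon<\frac12.$$

**Change of measure.** Let $N_g$ be the number of episodes in which the learner's word lies in group $g$. Choose $g$ with $\mathbb E_0N_g\le K/M$, and put $b=\lfloor8K/M\rfloor\le K/2$. By Markov's inequality, $\Pr_0(N_g\le b)\ge7/8$.

Draw the successive sample vectors of each group in advance. The event $\{N_g\le b\}$ is determined by the first $b$ vectors of group $g$, the vectors of the other groups and the learner's randomness.

Let $j$ be uniform over $n$ fixed words of group $g$. Under instance $0$, the likelihood ratios of these data for the $n$ alternatives are independent. Each has mean $1$ and second moment $(1+4\varepsilon^2)^b$. The $\chi^2$-divergence of the mixture from instance $0$ is therefore
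$$\frac{(1+4\varepsilon^2)^b-1}{n}\le\frac{e^{4\varepsilon^2b}-1}{n}\le\frac1{16}.$$
So the total variation distance is at most $1/8$, and some $j$ has $\Pr_j(N_g\le b)\ge3/4$.

In instance $j$, each episode outside group $g$ has expected regret $\varepsilon(H-k)\ge\varepsilon H/2$. The total expected regret is at least
$$\frac34\cdot\frac K2\cdot\frac{\varepsilon H}2\ge\frac3{512}\sqrt{H^3MK\log A}.$$
Since $M\ge\alpha/2$, the theorem follows. ∎

## Appendix D: Analysis of Algorithm 2

Write the regret as the expectation of
$$\sum_t\langle a_t-\pi(\mathcal A_t),f_t\rangle+\sum_t\langle\pi(\mathcal A_t),f_t-\ell_t\rangle+\sum_t\langle a_t,\ell_t-f_t\rangle.\tag{10}$$
The vector $f_t\in[0,1]^d$ is determined before round $t$.

**Stability.** This step follows Neu and Bartók (2016). Let $p_t(a|\mathcal A)$ be the probability, over the perturbation, that round $t$ selects $a$ from $\mathcal A$. Ties have probability zero.

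Suppose $a$ is selected in round $t$ under perturbation $R$. Then it is selected in round $t+1$ under $R+\eta f_t\circ a$, where $\circ$ is the entrywise product. Indeed, the cost of $a$ is unchanged and no other cost decreases. The shift multiplies the density by $e^{-\eta\langle a,f_t\rangle}$, so
$$p_{t+1}(a|\mathcal A)\ge e^{-\eta m}p_t(a|\mathcal A).\tag{11}$$

**First sum.** As in Neu and Valko (2014), replace each $(\mathcal A_t,R_t)$ by a single independent copy $(\mathcal A_0,R_0)$. This leaves the expectation unchanged. Let $a^0_t$ be the action selected in round $t$ under this copy. The be-the-leader inequality gives
$$\sum_t\langle a^0_{t+1}-\pi(\mathcal A_0),f_t\rangle\le\frac{m\|R_0\|_\infty}\eta,$$
and $\mathbb E\|R_0\|_\infty\le1+\log d$. By (11), $\mathbb E\langle a^0_t-a^0_{t+1},f_t\rangle\le\eta m^2$. So the first sum has expectation at most $m(1+\log d)/\eta+\eta m^2K$.

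**Second sum.** Let $o_t(i)=\mathbb E_t[a_t(i)]$ and $u=\mathbb E\,\pi(\mathcal A_0)$. If $u(i)>0$, then $o_1(i)>0$, because $R_1(i)$ exceeds the sum of the other entries with positive probability.

For such $i$, (11) gives $o_{t+1}(i)\ge e^{-\eta m}o_t(i)$. Hence
$$\mathbb E_t\frac{f_{t+1}(i)}{o_{t+1}(i)}\le\mathbb E_t\frac{f_t(i)+a_t(i)(\ell_t(i)-f_t(i))}{o_t(i)}=\frac{f_t(i)}{o_t(i)}+\ell_t(i)-f_t(i).$$
Summing over $t$ gives $\mathbb E\sum_t(f_t(i)-\ell_t(i))\le0$. The second sum therefore has expectation $\langle u,\mathbb E\sum_t(f_t-\ell_t)\rangle\le0$.

**Third sum.** Let $g_t=f_t+a_t\circ(\ell_t-f_t)\in[0,1]^d$, so that $f_{t+1}=e^{-\eta m}g_t$. Then
$$\langle a_t,\ell_t-f_t\rangle=\|g_t\|_1-\|f_t\|_1\le\|f_{t+1}\|_1-\|f_t\|_1+\eta md.$$
The third sum is thus at most $d+\eta mdK$.

Since $m\le d$, the expectation of (10) is at most
$$\frac{m(1+\log d)}\eta+2\eta mdK+d=2\sqrt2\,m\sqrt{dK(1+\log d)}+d.\qquad∎$$
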